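# Communication Lower Bounds and Algorithms for Spectral Low-Rank Approximation: An Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sketch of a distributed matrix can often be formed without communication. We ask how much communication is needed to obtain an accurate low-rank approximation. Let $P$ processors hold one copy of an $n\times n$ matrix. The goal is spectral error within a factor $\alpha$ of the best rank-$k$ error, using an output of about $nk$ words that may remain distributed.

Up to polylogarithmic factors, we prove that $nk\sqrt P/\alpha^2$ words of total communication are necessary and sufficient on processor grids, provided that $2\le\alpha\lesssim\sqrt P$ and $\sqrt P\le k\lesssim n/(\alpha^2\sqrt P)$. For $\alpha\lesssim P^{1/4}$, no balanced data layout does better. The lower bounds allow arbitrary local computation, interaction and shared randomness. The matching algorithm runs subspace iteration through block-diagonal sketches of increasing size. It saves a factor of about $\alpha^2$ over classical multiplication of the input by an $n\times k$ matrix. For $\alpha\gtrsim P^{1/4}$, it communicates less than the size of its own output.

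## 1 Introduction

Randomized low-rank approximation begins by multiplying a matrix $A\in\mathbb R^{n\times n}$ by a random matrix $\Omega$ with few columns [12]. Al Daas et al. [1] show that this product needs no communication when $P\le n$, because every processor can generate $\Omega$. They also bound the communication of the two products that define a Nyström approximation.

These products are a means of obtaining a compact $\tilde A$ with
$$\|A-\tilde A\|\le\alpha\,\sigma_{k+1}(A)$$
in the spectral norm. When the trailing singular values do not decay, the standard analysis of a single sketch calls for about $k+n/\alpha^2$ columns. Subspace iteration needs only $k$ columns, but it multiplies $A$ by matrices that cannot be generated locally. Computed classically, each such product moves $\Theta(nk\sqrt P)$ words in total for $k\le n/\sqrt P$ [2].

Our aim is to determine the communication required by the accuracy guarantee itself, whichever algorithm is used. We assume one copy of the input and an output of $\tilde O(nk)$ words, and we count the total number of words sent. The symbols $\tilde O$, $\tilde\Theta$, $\lesssim$ and $\gtrsim$ hide powers of $\log n$. For $\sqrt P\le k\lesssim n/(\alpha^2\sqrt P)$, the answer is
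$$\tilde\Theta\!\left(nk\sqrt P/\alpha^2\right)$$
in both of the following ranges.

| Approximation factor | Communication falls | Optimal among |
|---|---|---|
| $2\le\alpha\lesssim P^{1/4}$ | from $nk\sqrt P$ to $nk$ | all balanced layouts |
| $P^{1/4}\lesssim\alpha\lesssim\sqrt P$ | from $nk$ to $nk/\sqrt P$ | all grid layouts |

Theorem 4 gives the precise statement. To obtain it, we

1. prove a lower bound for arbitrary algorithms and layouts, which also covers positive semidefinite matrices stored as one triangle (§4.1);
2. prove a second lower bound for grids, which remains effective when the communication is far smaller than the output (§4.2);
3. design a multilevel algorithm whose total communication matches both bounds in the ranges above (§5).

The lower bounds also apply, after division by $P$, to the bandwidth cost along the critical path. The algorithm optimizes total communication only.

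## 2 Related Work

Parallel lower bounds for matrix multiplication usually follow from the geometry of its iteration space [13, 2]. The bounds of [1] adapt this approach to a random operand, and Dinh et al. [9] apply entropy inequalities to sparse iteration spaces. These results assume that specified scalar products are computed, so they do not constrain an algorithm that only has to meet an error tolerance.

Kannan et al. [14] and Boutsidis et al. [3] prove algorithm-independent bounds for distributed low-rank approximation. They consider Frobenius error, a prescribed way of splitting the input, and a solution delivered to the servers. We consider spectral error and let the algorithm choose the layout and leave its output in place.

Strong data processing inequalities are a standard tool in distributed estimation [10, 4]. We use the interactive inequality of Liu et al. [15] in the Gaussian form due to Hadar et al. [11]. Our Lemma 3 extends the usual tensorization argument to certain dependent pairs. Lemma 4 uses conditionally independent copies, a device familiar from Zhang and Yeung [21].

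The algorithm builds on the randomized power method [12], block-diagonal sketches with unequal block sizes [17], and recovery of a small core matrix from a fresh two-sided sketch [3, 20]. Its doubling schedule resembles repeated halving for leverage score sampling [7]. Recent work runs the power method on a sketch to save arithmetic or passes [5, 6]. Our algorithm carries the resulting subspace through larger and larger sketches without increasing the communication per level.

## 3 Model and Preliminaries

We assume that $n$ exceeds an absolute constant and that $P\le n^2$. The letters $C$ and $c$ denote positive absolute constants that may change between uses. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in natural units.

### 3.1 Parallel Computation Model

The $P$ processors exchange point-to-point messages in synchronous steps. A word has $w\ge2\log_2(nP)$ bits, and an execution has at most $2^w$ steps. Local computation is unrestricted. All processors read a common random string at no cost.

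The entries of $A$ are $w$-bit fixed-point numbers in $[-1,1]$. A *layout*, fixed before the input and the random string, assigns each entry to one processor. It is *balanced* if each processor owns $O(n^2/P)$ entries. A *grid layout* splits the rows into $p_1$ equal groups and the columns into $p_2$ equal groups, where $p_1p_2=P$, and gives each processor one intersection.

Processor $p$ finishes by writing an output string $\omega_p$. The matrix $\tilde A$ may be any function of $\omega=(\omega_p)_p$ and the random string. For $\alpha\ge2$, an *$\alpha$-approximation algorithm* satisfies, on each input with probability at least $2/3$,
$$\|A-\tilde A\|\le\alpha\sigma,\qquad\sigma=\max\{\sigma_{k+1}(A),1/n\}.$$
The floor $1/n$ allows for finite precision. The *volume* $W$ and the *output size* $B$ are the total numbers of words sent and written, maximized over inputs and random strings.

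Fix the random string. Let $A_p$ denote the entries of processor $p$. Let $T_p$ record the step, sender, receiver and content of every word that it sends or receives, and put $T=(T_p)_p$. Prefix-free encoding gives
$$\sum_pH(T_p)\le Cw(W+P),\qquad\sum_pH(\omega_p)\le Cw(B+P).\tag{1}$$

Let $S_p(\tau_p)$ be the set of local inputs on which $p$, given the incoming words of $\tau_p$, sends exactly the outgoing words of $\tau_p$. Induction over the steps gives the *rectangle property*: for every possible transcript $\tau$,
$$T=\tau\iff A_p\in S_p(\tau_p)\text{ for all }p.\tag{2}$$
This remains true when each $\omega_p$ is appended to $T_p$.

### 3.2 Fundamental Existing Results

Suppose two parties hold $X$ and $Y$, use private randomness, and produce a finite transcript $T$. Define
$$\Delta(X;Y)=I(T;Y)-I(T;Y\mid X)=I(T;X)-I(T;X\mid Y).$$
This equals $I(X;Y)-I(X;Y\mid T)$ when $I(X;Y)$ is finite.

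**Lemma 1** ([11, Theorem 5]). *If $X,Y$ are jointly normal with unit variances and correlation $\rho$, every such protocol satisfies $\Delta(X;Y)\le\rho^2I(T;X,Y)$.*

**Lemma 2** (Random matrix estimates).

*(a) [8, 16] Let $\Gamma$ be an $a\times k$ standard Gaussian matrix, with $a\ge k$. Its expected extreme singular values lie in $\sqrt a\pm\sqrt k$. With probability at least $1-2e^{-s^2/2}$, all its singular values lie in $\sqrt a\pm(\sqrt k+s)$. If $a=k$, then $\Pr(\|\Gamma^{-1}\|\ge x)\le3\sqrt k/x$.*

*(b) [18, 19] Let $S=\sum_iS_i$ be a sum of independent centered matrices with dimensions at most $d$, where $d\ge2$. Put $v=\max\{\|\mathbb ESS^T\|,\|\mathbb ES^TS\|\}$. Then*
$$\mathbb E\|S\|\le C\sqrt{v\log d}+C\log d\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$
*If each $S_i$ is a fixed matrix times a standard normal variable, then $\Pr(\|S\|\ge x)\le2de^{-x^2/(2v)}$. If each $S_i$ is symmetric and $S_i\preceq RI$, then $\Pr(\lambda_{\max}(S)\ge x)\le de^{-x^2/(2v+2Rx/3)}$.*

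We also use the variational inequality
$$\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f.\tag{3}$$

### 3.3 Fundamental New Results

Call a pair $(X,Y)$ *$\beta$-weak* if every two-party protocol satisfies
$$\Delta(X;Y)\le\beta\big(I(T;X\mid Y)+I(T;Y\mid X)\big).$$
We have $I(T;X,Y)=\Delta(X;Y)+I(T;X\mid Y)+I(T;Y\mid X)$. Thus the pair in Lemma 1 is $2\rho^2$-weak when $\rho^2\le1/2$.

The first lemma lets the dependence within each pair be selected by earlier variables.

**Lemma 3.** *Generate pairs $(X_1,Y_1),\dots,(X_N,Y_N)$ in order. Suppose that the law of $(X_j,Y_j)$ given all earlier pairs depends only on $Y_{<j}$, is $\beta$-weak, and has marginals that do not depend on $Y_{<j}$. Then the pair $(X,Y)$ of full sequences is $\beta$-weak.*

*Proof.* The hypotheses give two independence properties:

- (i) $X_{>j}$ is independent of $(X_{\le j},Y_{\le j})$.
- (ii) Given $Y_{<j}$, the sequence $X_{<j}$ is independent of $(X_{\ge j},Y_{\ge j})$.

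Put $F_j=(Y_{<j},X_{>j})$. If $Z'$ is independent of $Z$ given $F$, then $I(T;Z\mid F)\le I(T;Z\mid F,Z')$. Applying this with (i), with (ii), and with (ii) at $j+1$ gives
$$\begin{aligned}
I(T;Y_j\mid Y_{<j})&\le I(T;Y_j\mid F_j),\\
I(T;Y_j\mid F_j,X_j)&\le I(T;Y_j\mid Y_{<j},X),\\
I(T;X_j\mid F_j,Y_j)&\le I(T;X_j\mid X_{>j},Y).
\end{aligned}$$
The chain rule and the first two inequalities yield
$$\Delta(X;Y)\le\sum_j\big[I(T;Y_j\mid F_j)-I(T;Y_j\mid F_j,X_j)\big].$$

Fix $F_j$. By (i), the pair $(X_j,Y_j)$ is still $\beta$-weak. By (ii) at $j$ and $j+1$, the first party can privately sample $X_{<j}$ from $Y_{<j}$, and the second can privately sample $Y_{>j}$ from $(F_j,Y_j)$, with the correct joint law. Hence $T$ is the transcript of a protocol on $(X_j,Y_j)$, and the $j$th summand is at most
$$\beta\big(I(T;X_j\mid F_j,Y_j)+I(T;Y_j\mid F_j,X_j)\big).$$
The last two inequalities and the chain rule complete the proof. ∎

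In particular, let $y,g$ be independent standard Gaussian vectors, and let $\|K\|\le\rho$ with $\rho^2\le1/2$. Then
$$\big(Ky+(I-KK^T)^{1/2}g,\ y\big)\quad\text{is $2\rho^2$-weak.}\tag{4}$$
Indeed, in the singular bases of $K$ this pair splits into independent scalar pairs, with unmatched coordinates paired with constants. Both of its marginals are standard Gaussian.

The second lemma concerns a party that holds a Gaussian matrix and knows little about which $k$-dimensional projection of it will matter.

**Lemma 4.** *Let $Z\in\mathbb R^{h\times d}$ and $\Xi\in\mathbb R^{h\times k}$ be standard Gaussian, and let $O\in\mathbb R^{d\times k}$ be a uniformly random orthonormal frame, all independent, with $k\le d/4$. Set*
$$U=\sqrt{1-\delta}\,ZO+\sqrt\delta\,\Xi,\qquad\delta=n^{-2}.$$
*Let $T$ be any discrete variable with entropy $\kappa$, and let $\omega$ be a discrete function of $(Z,T)$. For every integer $t\ge1$,*
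$$I(\omega;U\mid O,T)\le\frac{H(\omega)}t+Ct\log n\left(\kappa+\frac hd(\kappa+k^2)\right).$$

*Proof.* Given $(Z,T)$, draw $t$ independent copies $(O_i,\Xi_i)$ from the conditional law of $(O,\Xi)$, and form the corresponding $U_i$. Compare this joint law with the law $\mathbb Q$ under which $T$, $Z$ and all the copies are independent. The relative entropy is
$$I(Z;T)+tI(O,\Xi;T\mid Z)\le t\kappa.\tag{5}$$

Write $\mathbf U=[U_1\cdots U_t]$ and $\mathbf O=[O_1\cdots O_t]$. Let $\mathcal D(X\mid F)$ be the expected relative entropy of the conditional law of $X$ from the standard Gaussian law. It is superadditive over blocks of $X$ and increases under further conditioning. Therefore
$$tI(\omega;U\mid O,T)\le t\mathcal D(U\mid O,T,\omega)\le\mathcal D(\mathbf U\mid\mathbf O,T,\omega)\le H(\omega)+\mathcal D(\mathbf U\mid\mathbf O,T).\tag{6}$$

Under $\mathbb Q$, given $(\mathbf O,T)$, the rows of $\mathbf U$ are independent Gaussian vectors with covariance $\Sigma=(1-\delta)\mathbf O^T\mathbf O+\delta I$. Its eigenvalues lie in $[\delta,t]$, and $\operatorname{tr}(\Sigma-I)=0$. Put $G=\mathbf U\Sigma^{-1/2}$. Equation (5) gives $\mathcal D(G\mid\mathbf O,T)\le t\kappa$, and comparing Gaussian densities gives
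$$\mathcal D(\mathbf U\mid\mathbf O,T)=\mathcal D(G\mid\mathbf O,T)-\tfrac h2\mathbb E\log\det\Sigma+\mathbb Ef,\qquad f=\tfrac12\operatorname{tr}\big(G(\Sigma-I)G^T\big).$$

For $x\ge\delta$, we have $x-1-\log x\le C(x-1)^2\log n$. Hence $-\log\det\Sigma\le C\log n\,\|\Sigma-I\|_F^2$. For standard Gaussian $G$ and fixed $\Sigma$,
$$\log\mathbb Ee^{f/(2t)}=-\frac h2\log\det\!\left(I-\frac{\Sigma-I}{2t}\right)\le\frac h{8t^2}\|\Sigma-I\|_F^2.$$
Applying (3) conditionally on $(\mathbf O,T)$ now yields
$$\mathcal D(\mathbf U\mid\mathbf O,T)\le3t^2\kappa+Ch\log n\;\mathbb E\|\Sigma-I\|_F^2.\tag{7}$$

It remains to bound the overlap of two frames. A uniform frame $O$ is the polar factor of a $d\times k$ Gaussian matrix $\Gamma$, and $\mathbb E[\Gamma\mid O]=\mu O$ with $\mu\ge\sqrt d-\sqrt k\ge\sqrt d/2$. By Jensen's inequality,
$$\mathbb E_{\mathbb Q}\exp\!\big(d\|O_1^TO_2\|_F^2/16\big)\le\mathbb E\exp(\chi^2_{k^2}/4)\le e^{k^2}.$$
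Equations (3) and (5), used with two copies, give $\mathbb E\|O_1^TO_2\|_F^2\le16(2\kappa+k^2)/d$. Thus $\mathbb E\|\Sigma-I\|_F^2\le Ct^2(\kappa+k^2)/d$. Substitution into (7) and (6) proves the lemma. ∎

## 4 Communication Lower Bounds

Both bounds use a random input $A=\Theta+E$ with $\operatorname{rank}\Theta\le k$. We will choose $\nu$ so that, with probability at least $0.9$, both $\|E\|\le\nu$ and $\max|A_{ij}|\le\nu$.

Each processor divides its entries by $\nu$, clips them to $[-1,1]$ and rounds them. On the event above, this changes $A/\nu$ by at most $1/4$ in norm. By averaging, we can fix the random string of an $\alpha$-approximation algorithm so that, with probability at least $0.6$,
$$\|\Theta-\nu\tilde A\|\le\tfrac54(\alpha+1)\nu\le2\alpha\nu.\tag{8}$$
A standard argument converts this accuracy into information.

**Lemma 5.** *Let $U,V$ be independent $a\times k$ standard Gaussian matrices, with $a$ large and $k\le a/16$. Let $R$ determine $V$ and be independent of $U$. If a function $\hat\Theta$ of $\omega$ satisfies $\|UV^T-\hat\Theta\|\le a/20$ with probability at least $0.6$, then $I(U;\omega\mid R)\ge ak/5$.*

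*Proof.* With probability at least $0.9$, we have $\sigma_k(V)\ge\sqrt a/2$. Thus $\hat U=\hat\Theta V(V^TV)^{-1}$ satisfies $\|U-\hat U\|_F^2\le ak/100$ with probability at least $1/2$. If $U$ were independent of $(\omega,R)$, this probability would be at most $\Pr(\chi^2_{ak}\le ak/100)\le e^{-1.8ak}$. Data processing gives $I(U;\omega,R)\ge0.9ak-\log2\ge ak/5$. ∎

### 4.1 Arbitrary Layouts

We adapt the noise to the layout so that each processor, on its own, sees independent standard normal entries. Lemma 3 then limits what each communicated bit can reveal about the low-rank part.

**Theorem 1.** *Suppose each processor owns at most $M$ entries, where $\max\{k,\log n\}\le\sqrt M\le cn/\alpha^2$. Every $\alpha$-approximation algorithm satisfies*
$$w(W+B+P)\ge c\,\frac{n^2k}{\alpha^2\sqrt M}.$$
*The bound also holds for symmetric matrices stored as one triangle, even if accuracy is required only on positive semidefinite inputs.*

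*Proof.* **The input.** Regard the entries as edges of a graph. A general matrix has $n$ row vertices and $n$ column vertices. A symmetric matrix has $n$ vertices, and we set its diagonal separately.

Every graph with at most $M$ edges has a vertex of degree at most $\sqrt{2M}$. For each processor $p$, repeatedly remove such a vertex from its graph and place it last among those remaining. This orders the vertices so that each $v$ has a set $\mathcal N_p(v)$ of at most $\sqrt{2M}$ earlier neighbors.

Let $F$ be a standard Gaussian matrix with one row $f_v^T\in\mathbb R^k$ per vertex. Set
$$\nu=1200\sqrt n,\qquad\theta=100\alpha\nu/n,\qquad\rho=C\theta M^{1/4}.$$
Then $\rho^2\le C\alpha^2\sqrt M/n\le1/2$. Let $K_{pv}=\theta F(\mathcal N_p(v),:)$ if this matrix has norm at most $\rho$, and let $K_{pv}=0$ otherwise. Give the edges between $v$ and $\mathcal N_p(v)$ the values
$$K_{pv}f_v+(I-K_{pv}K_{pv}^T)^{1/2}g_{pv},$$
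where the $g_{pv}$ are independent standard Gaussian vectors.

The local inputs $A_p$ are independent given $F$. In the ordering of processor $p$, the matrix $K_{pv}$ depends only on earlier rows of $F$. By (4) and Lemma 3, each pair $(A_p,F)$ is $2\rho^2$-weak.

**The information required.** By Lemma 2(a), with probability at least $0.99$ no $K_{pv}$ is replaced by zero. The edge $uv$ then has value $\theta f_u^Tf_v$ plus noise.

Given $F$, the noise entries are centered Gaussian with covariance at most $I$. Adding independent Gaussian noise can make this covariance exactly $I$, and cannot decrease the expected norm. The noise matrix therefore has expected norm at most $3\sqrt n$, and norm at most $\nu/4$ with probability at least $0.99$. Each edge value is marginally standard normal, so the required entry bound also holds with probability at least $0.99$.

For a general matrix, let $U,V$ be the two halves of $F$, and let $\Theta=\theta UV^T$.

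For a symmetric matrix, set every diagonal entry to $3\nu/4$ and let $\Theta=\theta FF^T$. With probability at least $0.99$, all $v$ satisfy $\theta\|f_v\|^2\le C\theta\sqrt M\le\nu/4$. The eigenvalues of $A-\Theta$ then lie in $[\nu/4,\nu]$, so the scaled input remains positive semidefinite after rounding. Let $U,V$ be the first and last $\lfloor n/2\rfloor$ rows of $F$.

In both cases $\theta UV^T$ is a submatrix of $\Theta$, so (8) estimates $UV^T$ within $n/50$. Append each $\omega_p$ to $T_p$. Lemma 5 gives
$$I(F;T)\ge cnk.\tag{9}$$

**The information supplied.** Define
$$h_p(\tau_p,F)=\Pr(A_p\in S_p(\tau_p)\mid F),\qquad\bar h_p(\tau_p)=\Pr(A_p\in S_p(\tau_p)).$$
By (2), the law of $T$ given $F$ is $\prod_ph_p$. The product $\prod_p\bar h_p$ is the transcript law when the local inputs are drawn independently from their marginals. Consequently,
$$I(F;T)\le\sum_p\mathbb E\log\frac{h_p(T_p,F)}{\bar h_p(T_p)}.$$

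Given $(F,T_p)$, the law of $A_p$ is its law given $F$, restricted to $S_p(T_p)$. Given only $T_p$, it is still supported on this set. Hence
$$I(T_p;A_p\mid F)=\mathbb E\log\frac1{h_p(T_p,F)},\qquad I(T_p;A_p)\ge\mathbb E\log\frac1{\bar h_p(T_p)}.$$
The $p$th summand is therefore at most $I(T_p;A_p)-I(T_p;A_p\mid F)$.

A party holding $F$ can privately sample and simulate all processors other than $p$. Thus $T_p$ is a two-party transcript on $(A_p,F)$, and this difference is at most $4\rho^2H(T_p)$. By (1),
$$I(F;T)\le C\frac{\alpha^2\sqrt M}{n}\,w(W+B+P).$$
Comparison with (9) proves the theorem. ∎

For a balanced layout, the right-hand side of the theorem has order $nk\sqrt P/\alpha^2$. With an output of about $nk$ words, the bound ceases to constrain $W$ near $\alpha=P^{1/4}$.

### 4.2 Grid Layouts

For larger $\alpha$, we hide the $k$ common directions among $d-k$ equally strong directions that are private to each processor. Lemma 4 shows that a processor must communicate to learn which directions are worth writing down.

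**Theorem 2.** *Consider an $\alpha$-approximation algorithm on a grid layout with $w(B+P)\le\lambda nk$, where $\lambda\ge1$. Suppose that*
$$\alpha\le\frac{c\sqrt P}{\log^2n},\qquad k\le\frac{cn}{\lambda\alpha^2\sqrt P\log^2n}.$$
*Then*
$$w(W+P)\ge\frac{c\,nk}{\lambda\log^2n}\min\left\{1,\frac{\sqrt P}{\alpha^2}\right\}.$$

*Proof.* Put $b=n/\sqrt P$. After transposing if necessary, each processor owns $b^2$ entries in at most $b$ rows.

**The input.** Set $\nu=n/(100\alpha)$, $\delta=n^{-2}$ and $d=\lfloor c_1n/(\alpha^2\log n)\rfloor$, where $c_1$ is a small constant. The hypotheses ensure $k\le d/4$.

Independently draw uniform frames $O_p\in\mathbb R^{d\times k}$ and standard Gaussian matrices $U,V,U'_p\in\mathbb R^{n\times k}$ and $G_p,G'_p\in\mathbb R^{n\times d}$. Define
$$\begin{aligned}
Z_p&=(\sqrt{1-\delta}\,U+\sqrt\delta\,U'_p)O_p^T+G_p(I-O_pO_p^T),\\
Y_p&=VO_p^T+G'_p(I-O_pO_p^T).
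\end{aligned}$$
Processor $p$ receives the entries of $Z_pY_p^T$ at the positions it owns.

Let $\Theta=\sqrt{1-\delta}\,UV^T$. The part of $E=A-\Theta$ involving the $U'_p$ has expected squared Frobenius norm $k$. The rest is a sum of $P(d-k)$ independent terms, each a Gaussian outer product $uv^T$ restricted to one processor's positions. This sum has variance parameter at most $dn$, and each term has norm at most $b\|u\|_\infty\|v\|_\infty$. Lemma 2(b) gives
$$\mathbb E\|E\|\le\sqrt k+C\sqrt{dn\log n}+Cb\log^2n\le\nu/40.$$
With high probability, the entries of $\Theta$ have magnitude at most $C(k+\log n)\le\nu/2$. Thus (8) applies. With $R=(V,(O_p,Y_p)_p)$, Lemma 5 gives
$$nk/5\le I(U;\omega\mid R)\le H(T)+I(U;\omega\mid R,T).\tag{10}$$

**Separating the outputs.** Let $U^{(p)}$ and $Z^{(p)}$ contain the rows of $U$ and $Z_p$ in which processor $p$ owns entries. Given $(U,R)$, the $Z^{(p)}$ are independent. By (2), they remain independent after conditioning on $T$. Moreover, the conditional law of $Z^{(p)}$ then depends only on $(U^{(p)},O_p,Y_p,T_p)$. Since $\omega_p$ is a function of $(Z^{(p)},Y_p,T_p)$,
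$$H(\omega\mid U,R,T)=\sum_pH(\omega_p\mid U^{(p)},O_p,Y_p,T_p).$$
Also $H(\omega\mid R,T)\le\sum_pH(\omega_p\mid O_p,Y_p,T_p)$. Therefore
$$I(U;\omega\mid R,T)\le\sum_pI(\omega_p;U^{(p)}\mid O_p,Y_p,T_p).$$

**Bounding each output.** Put $\Xi_p=\sqrt\delta\,U-\sqrt{1-\delta}\,U'_p$. For each fixed $p$, the matrices $Z_p,Y_p,\Xi_p$ are standard Gaussian and independent of one another and of $O_p$. In addition, $U=\sqrt{1-\delta}\,Z_pO_p+\sqrt\delta\,\Xi_p$.

Apply Lemma 4 conditionally on $Y_p$, average, and sum over $p$. Equations (1) and (10) yield
$$\frac{nk}5\le\frac{C\lambda nk}t+Ct\log n\left[\left(1+\frac bd\right)w(W+P)+\frac{Pbk^2}d\right].$$
Choose $t=O(\lambda)$ so that the first term is at most $nk/20$. The hypothesis on $k$ makes the last term contribute at most $nk/20$. Finally, $b/d\le C\alpha^2\log n/\sqrt P$, which proves the bound. ∎

## 5 Parallel Algorithm

Let $P=q^2$ and $n=qb$, and assume $k\ge q$. Processor $(I,J)$ owns the $b\times b$ block $A_{IJ}$. One processor also acts as the *root*. Write $A=L+E$, where $L$ is a best rank-$k$ approximation, so that $\|E\|\le\sigma$.

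We first approximate a small two-sided sketch of $A$ and then repeatedly double its size. At each doubling, vectors become twice as long, but the bound on the squared noise halves. This lets us apply half as many vectors, so every level has the same volume bound.

Set $\varepsilon=1/\log n$ and $\Lambda=C\log^3n$. We take $w\ge C\log^2n$. Except in Lemma 7, numbers that are sent or written have magnitude $n^{O(1)}$ with high probability, and they are rounded to accuracy $n^{-C}$ for a sufficiently large $C$. Local calculations are exact. Here "with high probability" means with failure probability $O(1/n)$.

### 5.1 Sketches and the Initial Subspace

A *sketch of width $m$* is a matrix $\Omega=\operatorname{diag}(\Omega^{(1)},\dots,\Omega^{(q)})$ whose $b\times m$ blocks have independent $N(0,1/m)$ entries. For $m=b$, we use the identity instead. Given two sketches $\Psi,\Omega$, every processor can form its block of $\Psi^TA\Omega$ without communication.

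**Lemma 6.** *Let $\Psi,\Omega$ be independent sketches with widths $m'\ge m\ge C\varepsilon^{-2}(k+\log n)$. With high probability, $\Omega^T$ preserves all norms in a given subspace of dimension at most $2k$ within a factor $1\pm\varepsilon$, and*
$$\max\{\|E\Omega\|,\|\Psi^TE\Omega\|\}\le C\sigma\sqrt{b\log n/m}.$$

*Proof.* For the first claim, apply Lemma 2(a) to the projection of the subspace onto each block, and add squared norms.

The same lemma gives $\|\Omega\|\le C\sqrt{b/m}$, which bounds $F=E\Omega$. With high probability, every row of $F$ has at most twice the norm of the corresponding row of $E$. Each block row then satisfies $\|F_I\|_F^2\le4b\sigma^2$. If $\Psi$ is not the identity, then given $\Omega$, the matrix $\Psi^TF$ is a Gaussian series with variance parameter
$$\max\Big\{\|F\|^2,\ \max_I\|F_I\|_F^2/m'\Big\}\le C\sigma^2b/m.$$
Apply Lemma 2(b). ∎

At the first level we use the power method of [12], with rounding included.

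**Lemma 7.** *Let $N$ have dimensions between $k$ and $n$ and norm $n^{O(1)}$. Suppose $\tau\ge\max\{\sigma_{k+1}(N),1/n\}$. Using $O(\log n)$ products of $N$ or $N^T$ with $k$-column matrices, rounded to $O(\log^2n)$ bits, one can find $Z$ with $k$ orthonormal columns such that $\|(I-ZZ^T)N\|\le3\tau/2$ with high probability.*

*Proof.* Let $K=(NN^T)^jN$, where $j=\lceil C\log n\rceil$. For a Gaussian $\Gamma$ with $k$ columns, the stated precision suffices to compute $Y$ with $\|Y-K\Gamma\|\le n^{-(2j+1)}$. Choose $Z$ whose range contains that of $Y$.

Let $V$ contain the leading $k$ right singular vectors of $N$. With high probability, $\|\Gamma\|$ and $\|(V^T\Gamma)^{-1}\|$ are $n^{O(1)}$. Since $V^T\big(I-\Gamma(V^T\Gamma)^{-1}V^T\big)=0$,
$$\|(I-ZZ^T)K\|\le\|K-Y(V^T\Gamma)^{-1}V^T\|\le n^{O(1)}\tau^{2j+1}.$$
For every unit vector $x$, Jensen's inequality gives $\|x^TN\|^{2j+1}\le\|x^TK\|$. Take $x\perp Z$ and extract the root. ∎

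### 5.2 Refining the Subspace

Let $N$ be distributed in $q\times q$ blocks, and suppose the root holds an approximate right singular basis $Z$ with $k$ orthonormal columns. Write $Z_J$ for its $J$th block of rows. Ordinary subspace iteration sends $k$ vectors to each processor. The following step sends $O(\Lambda\rho k)$ on average, where $1/q\le\rho\le1$.

**Algorithm 1: Refine$(N,Z,\rho)$**

1. The root chooses $Q_J$ with $k$ orthonormal columns whose range contains that of $Z_J$.
2. Generate a shared Gaussian matrix $G$ with $\lceil C\log n\rceil$ columns, scaled so that $\mathbb EGG^T=I$. Processor $(I,J)$ sends $N_{IJ}^TG_I$ to the root.
3. With $0/0=0$, the root computes
$$\gamma_J=\big\|Q_J^T[(I-ZZ^T)N^TG]_J\big\|_F^2,\qquad t_J=\left\lceil\Lambda\left(\rho k+\|Z_J\|_F^2+\rho qk\frac{\gamma_J}{\sum_{J'}\gamma_{J'}}\right)\right\rceil.$$
4. The root draws a $k\times t_J$ matrix $\Gamma_J$ with independent $N(0,1/t_J)$ entries and sends $S_J=Q_J\Gamma_J$ to grid column $J$. Put $S=\operatorname{diag}(S_1,\dots,S_q)$.
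5. Processor $(I,J)$ returns $N_{IJ}S_J$. The root assembles these rounded blocks into $D\approx NS$ and returns its leading $k$ left singular vectors $Z'$.

**Lemma 8.** *Suppose $N=L'+E'$, with $\operatorname{rank}L'\le k$ and*
$$\|E'\|\le\tau\sqrt\rho,\qquad\|L'(I-ZZ^T)\|\le\eta,\qquad\eta\ge\tau\ge1/n.$$
*Then $S$ has at most $4\Lambda\rho qk$ columns. With high probability, $\|S\|\le C/\sqrt\rho$, $\|D-L'S\|\le C\tau$, and*
$$(1-\varepsilon)\|x^TL'\|^2\le\|x^TL'S\|^2+(1+\varepsilon)\eta^2\|x\|^2\quad\text{for all }x,\tag{11}$$
$$\|(I-Z'Z'^T)L'\|^2\le(1+3\varepsilon)\eta^2+C\tau^2.\tag{12}$$

*Proof.* The column count follows from $\sum_J\|Z_J\|_F^2=k$, $\rho q\ge1$ and $\rho k\ge1$. Since $t_J\ge\Lambda\rho k$, Lemma 2(a) bounds $\|S\|$. This also bounds $\|E'S\|$, and hence $\|D-L'S\|$.

**The sample sizes.** Put $F=L'(I-ZZ^T)$, let $F_J$ be its $J$th block of columns, and set $f_J=\|F_JQ_J\|_F$. Replacing $L'$ by $N$ changes $f_J$ by at most $\tau\sqrt{\rho k}$. Multiplication by $G^T$ preserves the resulting Frobenius norms within a factor two, with high probability. Including rounding,
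$$f_J^2\le C(\gamma_J+\rho k\tau^2),\qquad\gamma_J\le C(f_J^2+\rho k\tau^2).$$
Because $\sum_Jf_J^2\le k\eta^2$, we have $\sum_J\gamma_J\le C\rho qk\eta^2$. Thus
$$t_J\ge c\Lambda\big(\|Z_J\|_F^2+f_J^2/\eta^2\big).\tag{13}$$

**The sampling error.** Let $Q=\operatorname{diag}(Q_J)$ and $R=[Z\ \ F^T/\eta]$. The two parts of $R$ have orthogonal ranges, so $\|R\|\le1$. For $K_J=Q_J^TR_J$, equation (13) says that $t_J\ge c\Lambda\|K_J\|_F^2$. Also $\sum_JK_J^TK_J\preceq I$.

The matrix $R^T(QQ^T-SS^T)R$ is a sum of independent centered terms $K_J^T(I-gg^T)K_J/t_J$, with $t_J$ standard Gaussian vectors $g$ for each $J$. Each term is at most $(C/\Lambda)I$. Furthermore,
$$\mathbb E(K_J^Tgg^TK_J)^2=\|K_J\|_F^2K_J^TK_J+2(K_J^TK_J)^2\preceq3\|K_J\|_F^2K_J^TK_J,$$
so the variance parameter is at most $C/\Lambda$. Lemma 2(b) gives, with high probability,
$$R^T(QQ^T-SS^T)R\preceq\varepsilon I.$$

For a unit vector $x$, write $L'^Tx=Ry$, where $y=(Z^TL'^Tx,\ \eta x)$. Then $\|y\|^2\le\|x^TL'\|^2+\eta^2$. Since the range of $Q$ contains that of $Z$,
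$$\|x^TL'\|^2\le\|x^TL'Q\|^2+\eta^2\le\|x^TL'S\|^2+\varepsilon\|y\|^2+\eta^2.$$
This proves (11). If $x\perp Z'$, then
$$\|x^TL'S\|\le\sigma_{k+1}(D)+\|D-L'S\|\le2\|D-L'S\|\le C\tau,$$
which gives (12). ∎

### 5.3 The Multilevel Algorithm

Choose a base width $m$ with $C\varepsilon^{-2}(k+\log n)\le m<b$. Define
$$m_*=\min\{b,qm\},\qquad m_i=\min\{2^im,m_*\}.$$
Let $s\ge4$ be the least even integer with $m_{s-2}=m_*$, so that $s=O(\log n)$. A superscript $(i)$ on $A$, $L$ or $E$ indicates transposition when $i$ is even. At those levels, the grid is transposed too.

**Algorithm 2: Multilevel low-rank approximation**

1. Generate independent sketches $\Omega_0,\dots,\Omega_s$ of widths $m_0,\dots,m_s$. Let $N_i=\Omega_i^TA^{(i)}\Omega_{i-1}$.
2. Obtain $Z_1$ from $N_1$ by Lemma 7.
3. For $i=2,\dots,s$, compute $Z_i=\mathrm{Refine}(N_i,Z_{i-1},m/m_{i-1})$. Denote the matrices $S,D$ of this call by $S^{[i]},D^{[i]}$.
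4. The processors locally form and round their blocks of
$$X=A\Omega_{s-2}S^{[s-1]},\qquad Y=A^T\Omega_{s-1}S^{[s]}.$$
5. Generate fresh sketches $\Phi,\Psi$ of width $m$. Send $\Phi^TX$ and $\Psi^TY$ to the root.
6. Let $K$ contain the leading $k$ right singular vectors of $D^{[s-1]}$. The root computes the SVD of its rounded version of $\Phi^TXK$. Let $U_X\Sigma_XV_X^T$ be the part with singular values at least $1/n$, and put $K_X=KV_X\Sigma_X^{-1}$. Define $U_Y,K_Y$ similarly from $D^{[s]}$ and $\Psi^TY$.
7. With one distributed $k$-column product, compute $G\approx U_X^T(\Phi^TA\Psi)U_Y$.
8. Return $\tilde A=(XK_X)G(YK_Y)^T$ in factored form.

If $m_*=b$, the root has already received $X$ and $Y$ as $D^{[s-1]}$ and $D^{[s]}$. It writes $XK_X$, $G$ and $YK_Y$. Otherwise, $X$ and $Y$ are written where they were formed, and the root writes $K_X$, $G$ and $K_Y$. The algorithm does not need to know $\sigma$.

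**Lemma 9.** *With probability $1-O(\log n/n)$, Algorithm 2 returns a matrix of rank at most $k$ satisfying*
$$\|A-\tilde A\|\le C\sigma\log n\sqrt{b/m}.$$

*Proof.* Set $\tau=C\sigma\sqrt{b\log n/m}$, and assume that the $O(\log n)$ applications of Lemmas 6–8 all succeed. At level $i$, the noise $\Omega_i^TE^{(i)}\Omega_{i-1}$ has norm at most $\tau\sqrt{m/m_{i-1}}$. Each $\Omega_i^T$ preserves norms on the range of $L^{(i)}$ within $1\pm\varepsilon$.

**The levels.** Define $\eta_i=\|(I-Z_iZ_i^T)\Omega_i^TL^{(i)}\|$. Lemma 7 gives $\eta_1\le C\tau$. At level $i$, Lemma 8 applies to $L'=\Omega_i^TL^{(i)}\Omega_{i-1}$ with $\eta=\max\{(1+\varepsilon)\eta_{i-1},\tau\}$. Removing the factor $\Omega_{i-1}$ from (12) gives
$$\eta_i^2\le(1+C\varepsilon)\eta_{i-1}^2+C\tau^2.$$
Since $s\varepsilon=O(1)$, all these errors are at most $\bar\eta=C\tau\sqrt{\log n}$.

**The factors.** Put $X_0=L\Omega_{s-2}S^{[s-1]}$. Lemmas 6 and 8 give
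$$\|X-X_0\|\le C\tau,\qquad\|D^{[s-1]}-\Omega_{s-1}^TX_0\|\le C\tau.$$
The second inequality and $\operatorname{rank}X_0\le k$ imply $\|X_0(I-KK^T)\|\le C\tau$.

The fresh sketch $\Phi^T$ preserves norms on the sum of the ranges of $XK$ and $L$. Thus $XK$ has norm $O(1/n)$ on the directions discarded in step 6. For $\bar X=XK_X$, we have $\|\Phi^T\bar X-U_X\|\le n^{-3}$, so the singular values of $\bar X$ lie in $[1/2,2]$.

For a unit vector $x\perp\bar X$, these bounds give $\|x^TX_0\|\le C\tau$. Because $\Omega_{s-1}^T$ nearly preserves norms on the range of $L$, there is an $x'$ with $\|x'\|\le2$ and $x'^T\Omega_{s-1}^TL=x^TL$. Applying (11) to $x'$ gives $\|x^TL\Omega_{s-2}\|\le C\bar\eta$, and hence $\|x^TL\|\le C\bar\eta$.

The same argument applies to $\bar Y=YK_Y$. Projecting $L$ onto the two ranges, we can write
$$L=\bar XG_*\bar Y^T+F,\qquad\|G_*\|\le4n,\qquad\|F\|\le C\bar\eta.$$

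**The core.** The column and row spaces of $F$ lie in the subspaces preserved by $\Phi^T$ and $\Psi^T$. Therefore $\|\Phi^TF\Psi\|\le C\bar\eta$. Lemma 6 also gives $\|\Phi^TE\Psi\|\le\tau$.

Both $U_X^T\Phi^T\bar X$ and $U_Y^T\Psi^T\bar Y$ are within $n^{-3}$ of the identity. Substituting $A=\bar XG_*\bar Y^T+F+E$ into step 7 gives $\|G-G_*\|\le C\bar\eta$. Hence $\|A-\tilde A\|\le C\bar\eta$. All output factors have norm $n^{O(1)}$, so rounding them preserves this bound. ∎

#### 5.3.1 Cost Analysis

The initial power method sends $O(Pmk\log n)$ words.

At level $i$, estimating the $\gamma_J$ costs $O(Pm_{i-1}\log n)$ words. This is $O(Pmk\log n)$, because $m_{i-1}\le qm\le km$. Each column of $S^{[i]}$ is sent to $q$ processors and produces $q$ replies. These exchanges cost at most
$$q(m_{i-1}+m_i)\cdot4\Lambda\frac m{m_{i-1}}qk\le12\Lambda Pmk.$$

Steps 5 and 7 cost $O(\Lambda Pmk)$ words. Summing over the levels gives
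$$W=O(Pmk\log^4n).\tag{14}$$

If $m_*=b$, the output has $O(nk)$ words. Otherwise, the last two levels have $\rho=1/q$, so $X$ and $Y$ have $O(\Lambda k)$ columns. In both cases $B=O(nk\log^3n)$.

### 5.4 Optimal Sketch Width Selection

**Theorem 3.** *Let $P=q^2$, where $q$ divides $n$. Suppose $q\le k\le n$, $\alpha\ge2$ and $w\ge C\log^2n$. On the $q\times q$ grid, there is an $\alpha$-approximation algorithm whose output has rank at most $k$, with*
$$W=\tilde O\!\left(\frac{nk\sqrt P}{\alpha^2}+Pk^2\right),\qquad B=O(nk\log^3n).$$

*Proof.* Choose $m=\lceil C\log^2n\,(b/\alpha^2+k+\log n)\rceil$.

*Case 1 ($m<b$).* Run Algorithm 2. Lemma 9 gives the accuracy, and (14) gives the volume.

*Case 2 ($m\ge b$).* Apply Lemma 7 directly to $A$ and output $Z$ and $Z^TA$. Including rounding, the error is at most $2\sigma$. The volume is $O(Pbk\log n)=O(Pmk\log n)$. ∎

**Theorem 4.** *Let $P=q^2$, where $q$ divides $n$. Take $w=\lceil C\log^2n\rceil$ and $\ell=\log^9n$, and suppose*
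$$2\le\alpha\le\frac{\sqrt P}\ell,\qquad\sqrt P\le k\le\frac n{\ell\alpha^2\sqrt P}.$$
*Among all $\alpha$-approximation algorithms on grid layouts with $B\le nk\log^4n$, the minimum volume is*
$$\tilde\Theta\!\left(nk\sqrt P/\alpha^2\right).$$
*If $\alpha^2\le\sqrt P/\ell$, the same holds for the minimum over all balanced layouts.*

*Proof.* The hypotheses give $k\ge\ell$ and $Pk^2\ell\le nk\sqrt P/\alpha^2$. Theorem 3 therefore gives the upper bound. They also give $P\le nk$, so $w(B+P)=O(nk\log^6n)$.

*Case 1 ($\alpha^2\le\sqrt P/\ell$).* Apply Theorem 1 with $M=\Theta(n^2/P)$. The term $w(B+P)$ is negligible, leaving $wW=\Omega(nk\sqrt P/\alpha^2)$.

*Case 2 ($\alpha^2>\sqrt P/\ell$).* Apply Theorem 2 with $\lambda=O(\log^6n)$. It gives
$$w(W+P)\ge\frac{c\,nk\sqrt P}{\ell\alpha^2\log^8n}\ge\frac{cPk^2}{\log^8n}.$$
Since $k\ge\ell$, the term $wP$ is negligible, and the lower bound follows. ∎

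## 6 Conclusion

Within the ranges of Theorem 4, the total communication of spectral low-rank approximation decreases as the inverse square of the approximation factor. At constant accuracy, subspace iteration on a square grid is optimal up to logarithmic factors, whatever sketch or local computation a competing algorithm uses. At coarser accuracy, multilevel sketching obtains the full available saving. A volume of about $nk$, enough to redistribute a $k$-column sketch once, corresponds to $\alpha=\tilde\Theta(P^{1/4})$.

Three limitations remain.

- Our algorithm routes its messages through one processor. We have not shown that its volume can be spread evenly along the critical path.
- For $\alpha\gtrsim P^{1/4}$, we prove optimality only among grid layouts.
- Our lower bounds require each independent entry to have a single owner. They cover Nyström methods with packed symmetric storage, but not the full storage used in [1], where two processors may hold the same value.
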